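\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\def\opt{\text{\sc opt}}
\def\R{\mathcal{R}}
\def\dyn{\mathrm{dyn}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\begin{center}
{\Large\bf The Cost of Foresight: A Trichotomy for\\[2mm]
Lookahead Search in Resource-Sharing Games}\\[6mm]
Claude. Autonomous unpublished manuscript\\[6mm]
\end{center}

\begin{quote}
{\small
{\bf Abstract.}
A player using $k$-lookahead search chooses her move by backward induction over
the next $k$ moves. Mirrokni, Thain and Vetta found that this helps society in some
games and harms it in others, and they asked which game structures are responsible.
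We determine how the worst-case coordination ratio grows with $k$ under every rule
for sharing resources with positive costs, when players move in random order and
strategies are arbitrary sets of resources.

Fix $n\ge 3$ players and a finite list of resource types. Draw an arc from $j$ to $i$
if the presence of $j$ on a resource can change what $i$ pays, and let $\kappa$ be
the size of the largest strongly connected component. For equilibria and for long-run
dynamics alike, there are three possibilities.\\
(i) If $\kappa=1$, the coordination ratio is the same at every depth $k$.\\
(ii) If $\kappa=2$, it is $\Theta(k)$ in the leaf model and $\Theta(1)$ in the path model.\\
(iii) If $\kappa\ge3$, it is $\Theta((\frac{n}{n-1})^k)$ in the leaf model and
$\Theta(k)$ in the path model. This case includes Shapley cost sharing and congestion
games with any non-constant latency function.\\
The constants depend on $n$ and the resource types. The games giving the lower bounds
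depend on $k$, and no player in them ever faces a tie.

For linear congestion games we also show that the ratio is $\Theta(k)$ in both models,
with absolute constants, when $n$ is sufficiently large in terms of $k$. In contrast,
if all players share one cost function with distinct values, then in the leaf model
the set of equilibria shrinks monotonically to the optimum as $k$ grows.
}
\end{quote}

\section{Introduction}

Most guarantees on selfish behaviour concern players who react to the current state.
A player who searches a game tree, in the manner of Shannon's chess program
\cite{Sha50}, also takes account of the reactions that her move will provoke.
Mirrokni, Thain and Vetta \cite{MTV12} began the study of the social outcomes of such
search. Their case studies point in both directions. For instance, depth two keeps a
constant guarantee in linear routing games, destroys the guarantee in basic-utility
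games, and improves it in a simple network design game. They left open what it is
about the structure of a game that makes longer foresight beneficial or detrimental.

We address this question for games in which each player selects a set of resources and
pays, for each one, an amount that depends on who else is using it. The growth of
the worst-case loss turns out to be governed by a single feature: the number of
players who can all affect one another, directly or indirectly. It is irrelevant
whether sharing raises or lowers costs, and whether the game has a potential function.

The source of the loss is a mismatch built into the method. A player who searches to
depth $k$ expects the following moves, including her own, to be chosen at depths
$k-1,k-2,\dots$, but in fact they are all chosen at depth $k$. So she may accept a large
cost that she expects to be brief, in return for a reward that she expects to last. She
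then pays the cost forever, and the reward never comes. We will see that two other
players are what it takes to make the expected reward last.

\subsection{{\sc Foresight: The Model.}}\ \\
We use the average-case model of \cite{MTV12}, in which each mover is drawn uniformly
and independently. No mover in the search tree knows who will move next.
Throughout, there are $n\ge3$ players. Player $i$ has a finite, linearly ordered set of
strategies and a cost $c_i(s)$ at each state $s=(s_1,\dots,s_n)$. Put $r=0$ in the
{\em leaf model} and $r=1$ in the {\em path model}. Lookahead costs are defined by
\begin{equation}\label{eq:rec}
\Pi^1_i=c_i,\qquad
\Pi_i^{t+1}(s)=r\,c_i(s)+\frac1n\sum_{j=1}^n\Pi_i^t\bigl(\sigma_j^t(s),s_{-j}\bigr),
\end{equation}
where $\sigma_j^t(s)$ is the first strategy that minimises $\Pi_j^t(\cdot,s_{-j})$. We call
$\sigma^t_j(s)$ a {\em move of depth $t$}. It does not depend on $s_j$.

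It is convenient to unroll the recursion. Let $s^0=s$, and for $1\le\tau<t$ obtain
$s^\tau$ from $s^{\tau-1}$ by letting a random player make a move of depth $t-\tau$. The
{\em counted} states are those with index in $I_t$, where $I_t=\{t-1\}$ in the leaf model
and $I_t=\{0,\dots,t-1\}$ in the path model. For a function $f$ on states, write
\[
\val{f}_t(s)=\mathbb{E}\sum_{\tau\in I_t}f(s^\tau).
\]
Then $\Pi_i^t=\val{c_i}_t$. We also put
\[
q=1-\frac1n,\quad p=1-\frac2n,\quad
d_t=\sum_{\tau\in I_t}q^\tau,\quad \bar d_t=\sum_{\tau\in I_t}p^\tau,\quad
\theta_t=\bar d_t/d_t .
\]
Thus $d_t$ is the expected number of counted states before a given player moves, and
$\bar d_t$ is the expected number before either of two given players moves. As $\theta_t$ is
a weighted average of $(p/q)^\tau$ over $\tau\in I_t$, it is positive and strictly
decreasing in $t$.

Once the moves of the other players are fixed, (\ref{eq:rec}) is the Bellman equation
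of a finite-horizon decision problem for player $i$. This gives the following.

\begin{observation}\label{obs:dp}
If the others follow $\sigma$, then no plan for the moves of player $i$, even one that
depends on the history, gives her a lower lookahead cost than following $\sigma_i$.
\end{observation}

\subsection{{\sc Foresight: The Games.}}\ \\
Three further definitions are needed.

\noindent$\bullet$ {\bf Sharing Rules.}
A {\em resource type} $\xi$ specifies a cost $\xi_i(U)>0$ for each set $U$ of players and
each $i\in U$. A {\em sharing rule} $\R$ is a finite non-empty set of types. A {\em game over
$\R$} has finitely many resources $e$, each with a type $\xi^e\in\R$ and a weight
$\lambda_e>0$. Each player has her own list of strategies, which are non-empty sets of
resources, and
\[
c_i(s)=\sum_{e\in s_i}\lambda_e\,\xi^e_i(\{j: e\in s_j\}).
\]
Linear congestion games arise from the two types $\xi_i(U)=|U|$ and $\xi_i(U)=1$, and
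Shapley cost sharing from $\xi_i(U)=1/|U|$. Fixed player weights, player-specific
latencies and priorities can be expressed in the same way.

\noindent$\bullet$ {\bf Influence.}
The {\em influence graph} of $\R$ has an arc $j\to i$, for $j\ne i$, if
$\xi_i(U)\ne\xi_i(U-j)$ for some $\xi\in\R$ and some $U\ni i,j$. We call $(\xi,U)$ a
{\em witness} for the arc. Let $\kappa$ be the size of the largest strongly connected
component.

\noindent$\bullet$ {\bf Coordination Ratios.}
The social cost is $C(s)=\sum_ic_i(s)$, and its minimum is $\opt$. A state is a
{\em $k$-lookahead equilibrium} if $\sigma_i^k(s)=s_i$ for all $i$. In the
{\em $k$-lookahead dynamics}, a random player makes a move of depth $k$ at every step.
Let $\rho_k$ be the supremum of $C(s)/\opt$ over all games over $\R$ and all their
$k$-lookahead equilibria. Define $\rho_k^{\dyn}$ in the same way, using the long-run average
expected social cost of the dynamics from the worst initial state. Clearly
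$1\le\rho_k\le\rho^{\dyn}_k$, so we prove lower bounds for equilibria and upper bounds for
dynamics. Note that $\rho_1$ is the pure price of anarchy.

\subsection{{\sc Techniques and Results.}}\ \\
Our main result is the following table. It gives both $\rho_k$ and $\rho_k^{\dyn}$ for every
sharing rule, as $k$ grows with $n$ and $\R$ fixed.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|l}
 & leaf model & path model & \\ \hline
$\kappa=1$ & $\rho_1$ & $\rho_1$ & Theorem \ref{thm:one}\\
$\kappa=2$ & $\Theta(k)$ & $\Theta(1)$ & Theorem \ref{thm:two}\\
$\kappa\ge3$ & $\Theta\bigl((\frac n{n-1})^k\bigr)$ & $\Theta(k)$ & Theorem \ref{thm:three}
\end{tabular}
\end{center}

Section \ref{sec:one} treats $\kappa=1$. An example is a common priority order, under
which a player is delayed only by users who outrank her. The table shows that, in the leaf
model, such hierarchies are the only rules with a guarantee that holds at all depths.

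Section \ref{sec:three} treats $\kappa\ge3$ and contains the main construction. We may use
only the given resource types, influence may run in just one direction round a cycle, and
an incentive aimed at one player may spill over to others. Moreover, a cost function cannot
refer to the depth of a move. We show that arbitrarily small costs nevertheless make the
players in the search tree record the depth and pass messages, each as her unique best
move. Two players can then keep a record of what a third has done, which she can neither
forge nor erase.

Section \ref{sec:two} treats $\kappa=2$. A lone partner overwrites his record whenever he
moves, and a coupling argument turns this fact into much smaller upper bounds.

The table describes searches that are long compared with the number of players. In Section
\ref{sec:cong} we examine the opposite regime for linear congestion games. There the ratio
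is $\Theta(k)$ in both models, even though a player is unlikely to move twice in one search.
Finally, Section \ref{sec:team} shows that a common cost function with distinct values makes
every increase in depth weakly beneficial for equilibria in the leaf model.

All our lower bounds use games that depend on $k$ and have very large strategy sets. We do not
claim them for games whose strategies are the paths of a network.

\subsection{{\sc Background and Related Work.}}\ \\
The price of anarchy of linear congestion games is $5/2$ \cite{AAE05,CK05}. At depth two in the
leaf model, Mirrokni et al.\ \cite{MTV12} prove a bound of $(1+\sqrt5)^2$ for equilibria and a
constant bound for dynamics. They also give a bound of $n/k$ for Shapley network design with a
common source and sink. By Theorem \ref{thm:three}, that improvement does not extend to
arbitrary strategy sets. Bil\`o, Fanelli and Moscardelli \cite{BFM13} study the existence and
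efficiency of lookahead equilibria in congestion games, and show that they need not exist. To our
knowledge, the order of growth in $k$ was not known for linear congestion games with general
strategy sets, and no classification of sharing rules was available.

In a different model, each player enters the game once. Full foresight then gives the sequential
price of anarchy of Paes Leme, Syrgkanis and Tardos \cite{PST12}. Correa et al.\ \cite{CJKU19}
show that it is unbounded in linear routing games, and their idea that later players punish a
deviator by crowding her reappears in Section \ref{sec:cong}. Groenland and Sch\"afer
\cite{GS18} study limited foresight in that model and trace several anomalies to ties. The
losses found here cannot be attributed to ties. Dvijotham, Rabani and Schulman \cite{DRS16} prove
convergence of lookahead dynamics in a class of Fisher markets.

The leaf model's search tree is a discrete-time version of an asynchronous revision game
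\cite{CKLS14}. It is known from Lagunoff and Matsui \cite{LM97} and Calcagno et al.\ \cite{CKLS14}
that asynchronous moves and long horizons favour the optimum when interests are common. Section
\ref{sec:team} adds monotonicity in the depth. We also use Brier's quadratic scoring rule
\cite{Bri50}, and the approach of Goemans, Mirrokni and Vetta \cite{GMV05} of bounding the cost of
a random walk by a drift argument.

\section{Hierarchical Games}\label{sec:one}

We start with the rules under which foresight changes nothing. Let $A_i$ consist of $i$ and all
players with a directed path to $i$. The following lemma holds for every sharing rule.

\begin{lemma}\label{lem:local}
The functions $\Pi_i^t$ and $\sigma_i^t$ depend only on the strategies of the players in $A_i$.
\end{lemma}

\begin{proof}
This holds for $t=1$ by the definition of the arcs. Now apply induction to (\ref{eq:rec}). If
$j\in A_i$ then $A_j\subseteq A_i$, and if $j\notin A_i$ then a move by $j$ does not change $\Pi_i^t$.
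\end{proof}

\begin{theorem}\label{thm:one}
Let $\kappa=1$. Every game over $\R$ has a unique $k$-lookahead equilibrium. It is the same for
all $k$ and in both models, and the dynamics reach it almost surely. Hence
$\rho_k=\rho_k^{\dyn}=\rho_1$.
\end{theorem}

\begin{proof}
Take the players in topological order, and let $s_i^*$ be the first myopic best response to the
strategies $s_j^*$, $j\in A_i-i$. We claim that $\sigma_i^t(s)=s_i^*$ for all $t$ whenever $s$ agrees
with $s^*$ on $A_i-i$. By induction along the order, the players of $A_i-i$ never leave $s^*$. The
later moves of $i$ do not depend on her present choice $a$, so $\Pi_i^t(a,s_{-i})$ equals
$d_t\,c_i(a,s^*_{-i})$ plus a constant. This proves the claim. Thus $s^*$ is an equilibrium, and it is
reached from any state once the players have moved in topological order.
\end{proof}

\section{Games with Multilateral Feedback}\label{sec:three}

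Next we consider the case that contains congestion games and Shapley cost sharing.

\begin{theorem}\label{thm:three}
Let $\kappa\ge3$. Then $\rho_k$ and $\rho_k^{\dyn}$ are $\Theta((\frac n{n-1})^k)$ in the leaf model and
$\Theta(k)$ in the path model, with constants depending on $n$ and $\R$. For each $k\ge3n+2$, the lower
bound is given by a game in which every move of depth at most $k$ is a unique minimiser, and in
which the dynamics almost surely reach a unique equilibrium.
\end{theorem}

In the leaf model $|I_k|/d_k=q^{-(k-1)}$, and in the path model $k/n\le|I_k|/d_k\le k$. So we
must show that both ratios are $\Theta(|I_k|/d_k)$.

\subsection{{\sc The Upper Bound.}}\label{sec:upper}\ \\
Let $\Delta$ be the largest ratio $\xi_i(U)/\xi_i(U')$ with $\xi\in\R$ and $i\in U\cap U'$. Let $|a|$ be the cost
to player $i$ of her strategy $a$ when she is alone, so that $|s_i|/\Delta\le c_i(s)\le\Delta|s_i|$.
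Let $o_i$ minimise $|a|$. If $|\sigma_i^k(s)|\le L|o_i|$ for all $i$ and $s$, then once every player has moved
we have
\begin{equation}\label{eq:L}
C(s)\le\Delta L\sum_i|o_i|\le\Delta^2L\cdot\opt .
\end{equation}

\begin{lemma}\label{lem:upper}
For every sharing rule, $\rho_k^{\dyn}\le\Delta^4|I_k|/d_k$.
\end{lemma}

\begin{proof}
Let $a=\sigma_i^k(s)$. Player $i$ pays for $a$ until she moves again, and she could have chosen $o_i$
at every turn. By Observation \ref{obs:dp},
$d_k|a|/\Delta\le\Pi_i^k(a,s_{-i})\le\Delta|I_k|\,|o_i|$. Now apply (\ref{eq:L}).
\end{proof}

\subsection{{\sc Enforcing a Policy.}}\ \\
For the lower bound we first decide how the players should move, and then find costs that make
them do so. There will be a list of {\em variables} $x_1,x_2,\dots,x_M$, each with a finite range and
each owned by one player. A strategy assigns a value to each of the player's variables.

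A {\em term} is a vector of cost functions, one for each player, that can be realised by a game over
$\R$ on these strategy sets after adding a constant to each function. Terms are closed under addition
and positive scaling, and the constants have no effect on moves.

\begin{lemma}\label{lem:terms}
The following terms exist.
\begin{enumerate}
\item[(a)] For any function $w$ of the variables of $i$, a term that charges $w$ to $i$ and nothing to
the others.
\item[(b)] For an arc $j\to i$, a variable $x$ of $i$, a function $y$ of the variables of $j$, and any
function $w$, a term that charges $w(x,y)$ to $i$ and some function of $(x,y)$ to each other player.
\item[(c)] For a witness $(\xi,U)$ of $j\to i$ and a function $y$ of the variables of $j$, a term that
charges $(\alpha_l/\alpha_i)\,y$ to each $l\in U-j$, where $\alpha_l=\xi_l(U)-\xi_l(U-j)$. It charges nothing
to $j$ or to the players outside $U$.
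\end{enumerate}
\end{lemma}

\begin{proof}
For (a), give each strategy a private resource of suitable weight. For (b), take a witness $(\xi,U)$
and values $x_0,y_0$. Consider a resource of type $\xi$ that the members of $U-i-j$ always use, and that $i$
uses when $x=x_0$. Let $j$ use it either exactly when $y=y_0$ or exactly when $y\ne y_0$. It charges $i$
the amount $\pm\alpha_i\ind{x=x_0,y=y_0}$ plus a function of $x$, and we may choose the sign. Take a weighted
sum over $(x_0,y_0)$ and cancel the function of $x$ by (a). For (c), do the same with $i$ always using the
resource. Each $l\in U-j$ then pays a constant plus $\pm\alpha_l\ind{y=y_0}$, with a common sign. The charge
to $j$ is cancelled by (a).
\end{proof}

A {\em policy} $\sigma$ prescribes a move for each player, each state and each depth $t\le k$. All our policies
are {\em triangular}: the value that a move gives to $x_m$ depends only on the depth and on the values of
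$x_1,\dots,x_{m-1}$ just after the move. In the constructions, $\val{f}_t$ is computed with the policy in
question. If $f$ depends only on $x_1,\dots,x_m$ then so does $\val f_t$, and appending further variables does
not change it.

A game {\em enforces} $\sigma$ if $\sigma_i^t(s)$ is always the unique minimiser of $\val{c_i}_t(\cdot,s_{-i})$.
By induction on $t$, the prescribed moves are then the lookahead moves of the game. By triangularity, the dynamics
fix $x_1,x_2,\dots$ in turn, so they almost surely reach a unique $k$-lookahead equilibrium.

Say that a term $c$ {\em supports} $x_m$ if the following holds for all $i$, $s$ and $t\le k$. Among the
strategies of $i$ that agree with $\sigma_i^t(s)$ on her variables before $x_m$, the strategy $\sigma_i^t(s)$
minimises $\val{c_i}_t(\cdot,s_{-i})$; and if $i$ owns $x_m$, then every minimiser agrees with it on $x_m$.

\begin{lemma}\label{lem:layers}
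If $c^m$ supports $x_m$ for every $m$, then $\sum_m\epsilon^{m-1}c^m$ enforces $\sigma$ for all small $\epsilon>0$.
\end{lemma}

\begin{proof}
Suppose a strategy first differs from the prescribed one at $x_m$. It is no better for $c^1,\dots,c^{m-1}$
and strictly worse for $c^m$. There are only finitely many comparisons to make.
\end{proof}

Most of our variables are of the following kind. Let $j\to i$ be an arc, and let $y$ be a function of the
variables that $j$ has so far. Define a probability distribution on the values of $y$ by
\[
\mu_t(s)(y_0)=\frac1{d_t}\sum_{\tau\in I_t}
\Pr\bigl[\,i\text{ is not among the first $\tau$ movers, and }y(s^\tau)=y_0\,\bigr].
\]
A {\em forecast of $y$} is a new variable $x$, owned by $i$, whose range is the finite set of all
$\mu_t(s)$ with $t\le k$. A move of depth $t$ sets $x=\mu_t(s)$, where $s$ gives the earlier variables just
after the move. Write $\delta_y$ for the point mass at $y$.

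\begin{lemma}\label{lem:forecast}
Every forecast is supported by a term.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:terms}(b) with $w=\|x-\delta_y\|_2^2$. The present value of $x$ affects neither $y$ nor
the values that $i$ later gives to $x$. Hence $\val w_t$ equals $d_t\|x-\mu_t(s)\|_2^2$ plus a function of
the earlier variables. The value of the term to any other player depends only on the variables up to $x$,
so it is constant over the strategies that she compares.
\end{proof}

One special case will be used repeatedly. If every move of $j$ of depth less than $t$ sets $y=0$, then
\begin{equation}\label{eq:read}
\mu_t(s)=\theta_t\,\delta_{y(s)}+(1-\theta_t)\,\delta_0 .
\end{equation}
So after a move of depth $t$, the current value of $y$ is a function of the strategy of $i$. We say that $i$
{\em reads} $y$.

\subsection{{\sc Clocks and Messages.}}\ \\
Fix a strongly connected component $K$ with $|K|\ge3$. An {\em alarm for depth $T$} is a $0/1$ variable that
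its owner sets to $1$ at depth $T$ and to $0$ at every other depth, whatever the state.

\begin{lemma}\label{lem:clock}
We can append variables, each supported by a term, so that every player in $K$ has an alarm for every
depth $T$ with $n\le T\le k$.
\end{lemma}

\begin{proof}
Fix $i\in K$ and a shortest cycle $i\to v_1\to\dots\to v_h\to i$ through $i$, so that $1\le h<n$. Take a
witness $(\xi,U)$ for $v_h\to i$ with $|U|$ minimum. Every $l\in U-i-v_h$ has an arc to $i$, as otherwise
$(\xi,U-l)$ would be a witness. Hence $U$ contains none of $v_1,\dots,v_{h-1}$.

We construct the alarms of $i$ in the order $T=k,k-1,\dots,n$. For each $T$, append the alarm $a$ and
then $h$ forecasts. Player $v_1$ forecasts $a$. Let $y_1=1$ if this forecast puts mass exactly
$\theta_{T-1}$ on the value $1$, and let $y_1=0$ otherwise. For $2\le l\le h$, player $v_l$ forecasts
$y_{l-1}$, and $y_l\in[0,1]$ denotes the mean of that forecast. By Lemma \ref{lem:forecast}, it remains to
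support $a$.

Consider the effect of a move of depth $t<T$ on $(a,y_1,\dots,y_h)$. Player $i$ sets $a=0$. By (\ref{eq:read})
and the strict monotonicity of $\theta_t$, player $v_1$ sets $y_1=a$ if $t=T-1$, and $y_1=0$ otherwise. By
induction on $t$, player $v_l$ with $l\ge2$ sets $y_l$ to a linear combination of $y_1,\dots,y_{l-1}$, whose
coefficients are non-negative and independent of the state. The variable $a$ does not appear, because this
forecast involves only moves of depth at most $T-2$. The coefficient of $y_{l-1}$ is at least $\theta_t$.
Consequently, for $t\le T$,
\[
\val{y_h}_t=\gamma_t\,a+(\text{a function of }y_1,\dots,y_h),
\]
where $\gamma_t=0$ for $t<T$. Also $\gamma_T>0$, since with positive probability the next $h\le T-1$ movers are
$v_1,\dots,v_h$ and then $v_h$ does not move again.

Let $g=1$ if some alarm that we have built for $i$ for a depth above $T$ is on, and $g=0$ otherwise. By parts (a)
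and (c) of Lemma \ref{lem:terms}, we can charge $i$
\[
(1+\Lambda' g)\,a-\Lambda y_h,\qquad\text{where }\Lambda>d_T/\gamma_T .
\]
Player $i$ owns none of the $h$ forecasts, so over the strategies that she compares, the value of this term depends
only on $a$. At depth $t\le T$ we have $g=0$, and the coefficient of $a$ is $d_t-\Lambda\gamma_t$. This is positive
for $t<T$ and negative for $t=T$. At depth $t>T$ we have $g=1$, and setting $a=1$ adds at least
$d_t\Lambda'-\Lambda k$, which is positive for large $\Lambda'$. The only other players charged are those in
$U-i-v_h$. They own none of the new variables, so they are indifferent.
\end{proof}

We now send a bit between any two members of $K$. The lemma below holds in every state, whatever values the
intermediaries hold at the time. This is what prevents forgery.

\begin{lemma}\label{lem:message}
Let $i,j\in K$ be distinct and let $3n\le t\le k$. Let $z$ be a $0/1$ function of the variables of $j$ that is set to
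$0$ by all her moves of depth less than $t$. After appending forecasts, there is a $0/1$ function $z'$ of the
variables of $i$ that her moves of depth $t$ set to the current value of $z$, and that her other moves set to $0$.
\end{lemma}

\begin{proof}
Take a simple path $j\to v_1\to\dots\to v_h\to i$. It lies in $K$, and $h\le n-2$. If $h=0$, then $i$ reads $z$ and
multiplies the result by her alarm for depth $t$.

Otherwise let $W=\{2n,\dots,3n-1\}$. We give each $v_l$ a function $y_l$ of her variables, with values in $W\cup\{0\}$,
that behaves as follows. At depth $\tau\in W$, player $v_1$ sets $y_1=\tau z$. At depth $2n-l$, player $v_l$ with
$l\ge2$ sets $y_l=y_{l-1}$. All other moves of $v_l$ set $y_l=0$. This can be done with alarms and (\ref{eq:read}),
since each quantity is read at a depth below which its owner always sets it to $0$. Finally, $i$ forecasts $y_h$.

Consider her forecast at depth $t$. If $z=0$, then $z$ remains $0$. Every non-zero value that $y_h$ can take is then
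among the current values of $y_1,\dots,y_h$. As $h<|W|$, the support of the forecast does not contain $W$.

If $z=1$, take any $\tau\in W$. With positive probability, $v_1$ moves at depth $\tau$, each later $v_l$ moves at depth
$2n-l$, and every other move is made by someone other than $i$ and the latest holder of the message (first $j$, then
$v_1$, and so on). Such a mover exists because $n\ge3$. On this event, $y_h=\tau$ in the final state. So the support
contains $W$.

Let $z'=1$ exactly when the alarm of $i$ for depth $t$ is on and the support of her forecast contains $W$.
\end{proof}

\subsection{{\sc The Lower Bound.}}\ \\
We first assign roles to three members of $K$.

\begin{lemma}\label{lem:roles}
We can label three members of $K$ as $1,2,3$ so that $2\to1$ is an arc, and so that, for one of its witnesses, the term
of Lemma \ref{lem:terms}(c) charges $y$ to player $1$ and $\beta y$ to player $3$ with $\beta\ge0$.
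\end{lemma}

\begin{proof}
Among the witnesses of arcs within $K$, take $(\xi,U)$ with $|U|$ minimum. If $K\not\subseteq U$, choose player $3$ outside
$U$. Otherwise, minimality gives $\xi_i(U-j)=\xi_i(U-j-l)=\xi_i(U-l)$ for distinct $i,j,l\in K$. So
$\alpha_i=\xi_i(U)-\xi_i(U-j)$ does not depend on $j\in K-i$. There are at least three numbers $\alpha_i$, and they are not
all zero. We can therefore choose players $1$ and $3$ with $\alpha_1\ne0$ and $\alpha_1\alpha_3\ge0$. Let $2$ be any other
member of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
The upper bound is Lemma \ref{lem:upper}. For the lower bound let $k\ge3n+2$.

{\em The policy.} The first variable is a bit $b$ of player $1$, set to $1$ at depth $k$ and to $0$ at smaller depths.
Next come the variables of Lemma \ref{lem:clock}. We then apply Lemma \ref{lem:message} repeatedly. Player $2$ receives
a function $z_2^{k-1}$ that copies $b$ at depth $k-1$, and we put $z_3^{k-1}=0$. For $t=k-2,\dots,3n$ in turn, player $2$
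receives $z_2^t$, which copies $\max_{t'>t}z_3^{t'}$ at depth $t$, and player $3$ receives $z_3^t$, which copies
$\max_{t'>t}z_2^{t'}$ at depth $t$.

For $i=2,3$, let $\ell_i$ be the largest $t$ with $z_i^t=1$, or $0$ if there is none. The triple $(b,\ell_2,\ell_3)$ then
evolves on its own, by the following rules.
\begin{itemize}
\item At depth $k-1$, player $2$ sets $\ell_2=k-1$ if $b=1$.
\item At depth $t\in[3n,k-2]$, player $2$ sets $\ell_2=t$ if $\ell_3>t$, and player $3$ sets $\ell_3=t$ if $\ell_2>t$.
\item In all other cases, a move by $i\in\{2,3\}$ sets $\ell_i=0$.
\end{itemize}

Every variable except $b$ is already supported. Put $Y=\ind{\ell_2>0}$ and $R=|I_k|/(100n^2d_k)$. By Lemmas
\ref{lem:terms} and \ref{lem:roles} there is a term $c^1$ with
\[
c^1_1=Rb-Y,\qquad c^1_2=0,\qquad c^1_3=\pi(\ell_3)-\beta Y,
\]
which charges every other player a multiple of $Y$. The tax $\pi$ is defined below. We show that $c^1$ supports $b$.
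Players other than $1$ and $3$ are indifferent, since $c_2^1=0$ and $\val Y_t$ depends only on the triple.

{\em Player $1$.} At depth $t<k$, setting $b=1$ costs her $d_tR$ and has no effect on $Y$. Now consider depth $k$. The
rules are monotone, so for every sequence of movers, raising $b$ can only raise $Y$. Suppose that player $2$ moves at depth
$k-1$, that player $3$ moves at depth $k-2$, and that player $2$ does not move at any depth below $3n$. Then $Y$ equals the
chosen value of $b$ in all of $s^1,\dots,s^{k-1}$, which include at least half of the counted states. This event has
probability at least $n^{-2}q^{3n}\ge n^{-2}(8/27)^3>1/(40n^2)$. So setting $b=1$ raises $\val Y_k$ by at least
$|I_k|/(80n^2)>d_kR$. In both cases she strictly prefers the prescribed value.

{\em Player $3$.} Suppose that she sets $\ell_3=\ell$ at depth $t$, and sets $\ell_3=0$ at all her later moves. By
considering the depth $\tau$ of the latest move of player $2$, we see that the expected total of $Y$ over the counted states
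is
\[
B_t(\ell)=\frac1n\sum_{3n\le\tau<\min(t,\ell)}q^{t-1-\tau}d_\tau
\]
plus a quantity independent of $\ell$. Write $B_t=B_t(t)$, and define $\pi(0)=0$ and $\pi(\ell)=\beta B_\ell/d_\ell\ge0$ for $\ell>0$.
Under this plan, her value is
\begin{equation}\label{eq:tax}
d_t\,\pi(\ell)-\beta B_t(\ell)
\end{equation}
plus a quantity independent of $\ell$. Now (\ref{eq:tax}) vanishes for $\ell=0$ and for $\ell=t$, which are the only values
that the policy prescribes. So, by induction on $t$, her value is the same if her later moves follow the policy. It remains to
show that (\ref{eq:tax}) is never negative.

We have $d_{t+1}=qd_t+r$. If $0<\ell\le t$, then $B_t(\ell)=q^{t-\ell}B_\ell$ and $d_t\ge q^{t-\ell}d_\ell$, as required. If
$\ell>t$, then $B_t(\ell)=B_t$, and it suffices to show that $B_t/d_t$ is non-decreasing. For $t\le3n$ we have $B_t=0$. For
$t\ge3n$ we have $B_{t+1}=qB_t+d_t/n$, and so
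\[
B_{t+1}d_t-B_td_{t+1}=d_t^2/n-rB_t .
\]
This is positive if $r=0$. If $r=1$, then $d_\tau\le d_t$ for $\tau<t$, which gives $B_t\le d_t^2/n$. Hence $c^1$ supports $b$.

{\em The ratio.} By Lemma \ref{lem:layers}, some game enforces the policy. Realise $c^1$ by a private cost $1+Rb$ for player
$1$, a private cost $1+\pi(\ell_3)$ for player $3$, a private cost $1$ for every other player, and the resources of Lemma
\ref{lem:terms}(c) for $y=-Y$. The costs of those resources are bounded in terms of $n$ and $\R$ alone. For small $\epsilon$,
the resources of all the remaining terms cost at most $1$ in total. A state with $b=0$ and $\ell_3=0$ shows that $\opt=O(1)$.
The equilibrium has $b=1$, and so has social cost at least $R=\Omega(|I_k|/d_k)$.
\end{proof}

\section{Games with Bilateral Feedback}\label{sec:two}

The remaining case arises, for example, when the players are divided into priority classes of size two.

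\begin{theorem}\label{thm:two}
Let $\kappa=2$. Then $\rho_k$ and $\rho_k^{\dyn}$ are $\Theta(k)$ in the leaf model and $\Theta(1)$ in the path model, with
constants depending on $n$ and $\R$.
\end{theorem}

\begin{proof}
{\em The lower bound in the leaf model.} Let $1\to2\to1$ be a cycle and let $k\ge2$. Player $1$ has a bit $b$, set to $1$ exactly
at depth $k$. Player $2$ reads it, so each of his moves sets a function $Y$ of his strategy to the current value of $b$. There are
no other variables. Use Lemma \ref{lem:terms} to charge $Rb-Y$ to player $1$ and nothing to player $2$. The coefficient of $b$ in
$\val Y_t$ is the probability that player $2$ moves and that player $1$ does not move before his last move. This is
\[
\sum_{\tau=1}^{t-1}q^{t-1-\tau}\cdot\frac1n\cdot q^{\tau-1}=d_t\,\frac{t-1}{n-1}.
\]
Hence the term supports $b$ when $R=(k-\frac32)/(n-1)$. As before, we obtain a game without ties in which $\opt=O(1)$ and the
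equilibrium costs at least $R$.

{\em Two inequalities.} For the upper bounds we use the notation of Section \ref{sec:upper}. Fix a player $i$, scale so that
$|o_i|=1$, and let $L_t=\max_s|\sigma_i^t(s)|$. By (\ref{eq:L}), it suffices to bound $L_t$.

Suppose that the component of $i$ is $\{i,j\}$. Write a state of $A_i$ as $(a,b,u)$, where $a$ is the strategy of $i$, $b$ is the
strategy of $j$, and $u$ lists the rest. By Lemma \ref{lem:local}, $u$ evolves without regard to $a$ and $b$. Put $V^0=0$, $G_0=0$ and
\[
V^t(b,u)=\min_a\Pi_i^t(a,b,u),\qquad G_t=\max_{u,b,b'}\bigl(V^t(b,u)-V^t(b',u)\bigr).
\]
Compare a move $a$ of depth $t$ with the move $o_i$, under the same sequence of movers. Until $i$ moves again, each state costs her at
least $|a|/\Delta$ in the first case and at most $\Delta$ in the second. If her next move has depth $\tau$, then her two continuation
values differ by at most $G_\tau$. Since $a$ is optimal,
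\begin{equation}\label{eq:A}
d_t\Bigl(\frac{L_t}\Delta-\Delta\Bigr)\le\frac1n\sum_{\tau=1}^{t-1}q^{t-1-\tau}G_\tau .
\end{equation}
If instead the component of $i$ is $\{i\}$, then the two continuation values are equal, and $L_t\le\Delta^2$. So we need only
consider the component $\{i,j\}$.

Let $H^t(b,u)$ be the part of $V^t(b,u)$ that comes from counted states before the first move of $j$. Starting from $(b,u)$, player
$i$ can act as if she had started from $(b',u)$. Until $j$ moves, this multiplies her cost by at most $\Delta$. The move of $j$ does not
depend on his own strategy, so the two processes agree on $A_i$ from then on. By Observation \ref{obs:dp},
\begin{equation}\label{eq:B}
V^t(b,u)-V^t(b',u)\le\Delta\,H^t(b',u).
\end{equation}

{\em The upper bound in the leaf model.} Here $\theta_\tau=(p/q)^{\tau-1}$. Put $S_t=\sum_{\tau=1}^t\theta_\tau L_\tau$. Splitting the event
that $j$ never moves according to the depth of the last move of $i$, we obtain
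\[
H^t\le\Delta\Bigl(p^{t-1}L_t+\sum_{\tau=1}^{t-1}q^{t-1-\tau}\,\frac1n\,p^{\tau-1}L_\tau\Bigr)\le\Delta q^{t-1}S_t .
\]
By (\ref{eq:B}), $G_t\le\Delta^2q^{t-1}S_t$. Then (\ref{eq:A}) gives $L_t\le\Delta^3t\,(1+S_{t-1})$, and therefore
\[
1+S_t\le(1+S_{t-1})(1+\Delta^3t\,\theta_t).
\]
Since $\sum_tt\,\theta_t$ converges, $S_t$ is bounded in terms of $n$ and $\Delta$. Thus $L_t=O(t)$.

{\em The upper bound in the path model.} Choose $u,b,b'$ attaining $G_t$. Let $\tau$ be the depth of the first move of $i$ that follows a
move of $j$, with $\tau=0$ if there is none, and let $u'$ be the value of $u$ at that time. The distribution of $(\tau,u')$ does not depend
on the strategies of $i$ and $j$, and the expected number of earlier states is at most $2n$. Player $i$ can play $o_i$ until then, so
\[
V^t(b,u)\le2n\Delta+\mathbb{E}\max_{b''}V^\tau(b'',u').
\]
On the other hand, costs are positive, so
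\[
V^t(b',u)\ge H^t(b',u)+\mathbb{E}\min_{b''}V^\tau(b'',u').
\]
Subtracting and using (\ref{eq:B}), we get $G_t\le2n\Delta-G_t/\Delta+\max_{\tau<t}G_\tau$. By induction $G_t\le2n\Delta^2$. As $d_t\ge1$,
inequality (\ref{eq:A}) now gives $L_t\le\Delta^2+2n\Delta^3$.
\end{proof}

\section{Linear Congestion Games}\label{sec:cong}

So far $n$ has been fixed. For latencies $a_ex+b_e$ with $a_e,b_e\ge0$, we now give bounds with absolute constants. They show that a
loss linear in $k$ occurs even when the search is short compared with the number of players.

\subsection{{\sc Any Number of Players.}}\ \\
We adapt the Cauchy--Schwarz argument of \cite{AAE05}, as was done for depth two in \cite{MTV12}.

\begin{theorem}\label{thm:congup}
In linear congestion games with $n\ge3$ players, $\rho_k^{\dyn}\le100k$ in the path model. The same bound holds in the leaf model if $k\le n$.
\end{theorem}

\begin{proof}
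Let $s^*$ be optimal, let $f_e$ and $f_e^*$ be the loads in $s$ and $s^*$, and put $s^{(i)}=(\sigma_i^k(s),s_{-i})$. The cost $c_i$ is a
sum of non-negative parts, each depending on $s_i$ and at most one other strategy. Hence $\Pi_i^k(s^{(i)})\ge\bar d_k\,c_i(s^{(i)})$. If $i$ plays
$s_i^*$ at every turn, then the load on $e$ never exceeds $\min(f_e+k,n)$. Note also that $p^{n-1}\ge1/9$.

If $k\le n$, then $\bar d_k\ge|I_k|/9$, and Observation \ref{obs:dp} gives
\[
\sum_ic_i(s^{(i)})\le9\sum_ef_e^*\bigl(a_e(f_e+k)+b_e\bigr)\le9\sqrt{C(s)\,\opt}+9k\,\opt\le\tfrac12C(s)+50k\,\opt .
\]
If $k>n$ in the path model, then $\bar d_k\ge n/9$ and $\Pi_i^k(s^{(i)})\le kn\,c_i(s^*)$, so the same sum is at most $9k\,\opt$.

Rosenthal's potential \cite{Ros73} changes by exactly the change in the mover's cost. Its expected change in one step from $s$ is therefore
at most $\frac1n(50k\,\opt-\frac12C(s))$. The potential is bounded, so averaging over time proves the theorem.
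\end{proof}

\begin{corollary}
Over all linear congestion games with at least three players, the worst coordination ratio at depth $k$ is $\Theta((3/2)^k)$ in the leaf
model and $\Theta(k)$ in the path model.
\end{corollary}

\begin{proof}
The lower bounds are Theorem \ref{thm:three} with $n=3$. Theorem \ref{thm:congup} leaves only the leaf model with $n<k$. There Lemma
\ref{lem:upper}, with $\Delta=n$, gives the bound $n^4(\frac n{n-1})^k$. This is $81(3/2)^k$ for $n=3$, and at most $k^4(4/3)^k$ otherwise.
\end{proof}

\subsection{{\sc Large Populations.}}\ \\
We now build a game in which everybody stays on an expensive strategy for fear of being crowded on a cheap one. The crowd consists of
random players, who have cheap strategies of their own. So they too must be kept in line by threats, and these weaken towards the end of the
search.

\begin{theorem}\label{thm:large}
For every $k\ge2$ there is an $n_0(k)$ such that linear congestion games with $n\ge n_0(k)$ players satisfy
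$10^{-5}k\le\rho_k\le\rho_k^{\dyn}\le100k$ in both models.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:congup}, only the lower bound is needed.

{\em The game.} Each player has eight {\em ordinary} resources with latency $x$, a {\em heavy} resource with latency $900x$, and a
{\em light} resource with latency $x/k$. She uses all ten in every strategy. Any other user is a {\em visitor}.

She has one {\em idle} strategy, which adds a private cost of $3602+k/16+3$. Her other strategies are {\em active}, and each consists of an
action and a guess. An {\em action} names a set of at most $k-1$ other players and visits some of their resources, of which at most two are
heavy. It has a private cost of $3602$ minus twice the sum of the coefficients of the heavy and light resources visited. So a sole visitor to
such a resource pays nothing extra. A {\em guess} specifies an action for each player named.

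Put $c_0=908+1/k+3602$, and call a player's cost minus $c_0$ her {\em excess}. It is never negative. We add some negligible costs below,
which are not included in the excess.

{\em The intended play.} The {\em configuration} $X$ of a state is the set of active players together with their actions. It is
{\em orderly} if its members can be listed so that none names a later one. A {\em position} is a pair $(X,t)$ with $X$ orderly, $1\le t\le k$ and
$|X|\le k-t$. By downward recursion on $t$, we define which positions are {\em closed} and, for $t<k$, an action $A(X,t)$ that names exactly the
members of $X$.

The position $(\emptyset,k)$ is closed, and no position with $t=k-1$ is closed. For $t\le k-2$, the position $(X,t)$ is closed if some $x\in X$ has
the action $A(X-x,t+1)$. Such an $x$ names all the other members, so she is last in every orderly listing and is unique.

Given $(X,t)$ with $t<k$, replace it by $(X-x,t+1)$ for as long as it is closed. The position $(D,t')$ at which this stops is its {\em core}.
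The {\em targets} are the players $y\in D$ for which $(D-y,t'+1)$ is closed. There are at most two. Indeed, let $z$ be last in an orderly listing
of $D$. If $y\ne z$ is a target, then $z$ names exactly the members of $D-y-z$, and this determines $y$.

The action $A(X,t)$ makes the following visits.
\begin{itemize}
\item Let $t\ge2$. If $(X,t)$ is closed and some ordinary resource of a target has fewer than $t/16$ visitors, it visits the first such
resource with the fewest visitors. Otherwise it visits nothing.
\item Let $t=1$. It visits the heavy resources of the targets and the light resources of all members of $D$, omitting any that already have a
visitor.
\end{itemize}

We now add the negligible costs. Whenever $j$ names $l$, both pay $-\epsilon$ if $j$ has guessed the action of $l$ correctly, and both pay
$\epsilon$ otherwise. An active player with guess $X'$ pays a further $\epsilon$ unless $(X',1)$ is a position and her action is $A(X',1)$. Up to
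constants, these costs are realised as in Lemma \ref{lem:terms}, because a linear resource available to only two players charges both the same amount
for sharing it. We choose $\epsilon$ after $n$, so small that all these resources together cost each player at most $1/n$.

Call a player {\em fresh} for $X$ if she is not in $X$ and is not named by any member of $X$.

\begin{claim}
Let $n$ be large in terms of $k$, and let $(X,t)$ be a position with $t<k$. In any state with configuration $X$, the move of depth $t$ of a fresh
player $j$ has the action $A(X,t)$.
\end{claim}

\begin{proof}
We use induction on $t$. For $t=1$, the action $A(X,1)$ has excess $0$. Together with the guess $X$, it is the unique active strategy that
minimises the negligible costs. The idle strategy has excess at least $3$.

Let $t\ge2$. Whatever $j$ does, with probability at least $1-k^3/n$ every later mover differs from $j$ and is fresh when she moves. These
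movers then take the prescribed actions, by induction. At most $k$ players are ever active, so all costs are bounded in terms of $k$. It therefore
suffices to compare the average excess of $j$ over the counted states on this event, and to find a positive margin depending only on $k$.

If $j$ stays idle, she is never visited, and her excess is $k/16+3$. If she takes the action $A(X,t)$, then all later positions have the same core
as $(X,t)$, so again she is never visited. If she takes any other action, then $(X+j,t-1)$ is not closed, since nobody names $j$. It is then the core
of all later positions.

Suppose first that $(X,t)$ is not closed. The prescribed action gives excess $0$. After any other action, the last mover visits her light resource,
and her average excess is at least $1/k^2$.

Now suppose that $(X,t)$ is closed. The prescribed action visits at most one resource, which gains visitors only while it has fewer than $t/16$.
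So her excess is always less than $t/16+2$. Any other action makes her a target, and we claim that her average excess is then at least
\begin{equation}\label{eq:threat}
\frac t8-8+\frac{900}t\ \ge\ \frac t{16}+7 .
\end{equation}
The last mover visits her heavy resource, which contributes at least $900/t$. This suffices if $t\le64$. For $t>64$, consider the
$\lfloor t/2\rfloor-1$ moves of depths $t-2,\dots,\lceil t/2\rceil$, all made at closed positions. If one of them visits nothing, then each ordinary
resource of $j$ already has at least $t/32$ visitors. Otherwise each of them joins the least visited of at most $16$ resources, after which every one
of these has at least $t/32-2$ visitors. In either case, her ordinary resources contribute at least $t/4-16$ in each of the last $\lceil t/2\rceil$
states. This gives the left side of (\ref{eq:threat}), and the inequality holds because $t/16+900/t\ge15$.
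\end{proof}

{\em The equilibrium.} Consider a move of depth $k$ in the state where everyone is idle. Up to errors that vanish as $n$ grows, staying idle gives
average excess $k/16+3$. Any active strategy makes the mover a target, because $(\emptyset,k)$ is closed and no position of depth $k-1$ is. The
proof of (\ref{eq:threat}) then gives average excess at least $k/16+7$. So this state is an equilibrium, however the strategies are ordered. Its social
cost is at least $nk/16$. If every player is active and names nobody, the social cost is at most $n(c_0+1)\le4512\,n$. The ratio is at least $10^{-5}k$.
\end{proof}

\section{Common Interest Games}\label{sec:team}

We end with a structure in which foresight always helps. Suppose that all players evaluate states by the same function $f$, such as the social cost.

\begin{theorem}
In the leaf model, suppose that $c_i=f$ for all $i$, where $f$ takes distinct values at distinct states. Let $E_k$ be the set of $k$-lookahead
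equilibria and let $s^*$ minimise $f$. Then $E_1\supseteq E_2\supseteq\cdots$, and $E_k=\{s^*\}$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
All players have the same lookahead cost $\Pi^t$. Since a mover may stay put, $\Pi^{t+1}\le\Pi^t$. Let $F_t$ be the set of states with
$\Pi^{t+1}(s)=\Pi^t(s)$. These are the states at which no player can lower $\Pi^t$, so $E_t\subseteq F_t$.

We show by induction that every $s\in F_t$ satisfies $\Pi^t(s)=f(s)$ and, if $t\ge2$, lies in $E_{t-1}$. The case $t=1$ is trivial. For $t\ge2$, put
$s^{(j)}=(\sigma_j^{t-1}(s),s_{-j})$. Then
\[
\Pi^t(s)\le\Pi^t(s^{(j)})\le\Pi^{t-1}(s^{(j)}).
\]
The average of the right side over $j$ is $\Pi^t(s)$, so equality holds throughout. Hence $s^{(j)}\in F_{t-1}$, and $f(s^{(j)})=\Pi^t(s)$ for every $j$.
As $f$ takes distinct values, the states $s^{(j)}$ coincide, and so they all equal $s$. This completes the induction.

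Thus $E_t\subseteq F_t\subseteq E_{t-1}$. The optimum lies in every $F_t$, and hence in every $E_t$. Finally, (\ref{eq:rec}) is here the Bellman equation of
a single decision maker, who could have each mover adopt her strategy in $s^*$. Therefore
\[
\Pi^k(s)\le f(s^*)+nq^{k-1}\bigl(\max f-f(s^*)\bigr).
\]
For $s\in E_k$ the left side is $f(s)$, which forces $s=s^*$ once $k$ is large.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAE05} B. Awerbuch, Y. Azar and A. Epstein.
The price of routing unsplittable flow. {\em STOC}, 2005.

\bibitem{BFM13} V. Bil\`o, A. Fanelli and L. Moscardelli.
On lookahead equilibria in congestion games. {\em WINE}, 2013.

\bibitem{Bri50} G. Brier.
Verification of forecasts expressed in terms of probability.
{\em Monthly Weather Review}, 78, 1950.

\bibitem{CKLS14} R. Calcagno, Y. Kamada, S. Lovo and T. Sugaya.
Asynchronicity and coordination in common and opposing interest games.
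{\em Theoretical Economics}, 9:409--434, 2014.

\bibitem{CK05} G. Christodoulou and E. Koutsoupias.
The price of anarchy of finite congestion games. {\em STOC}, 2005.

\bibitem{CJKU19} J. Correa, J. de Jong, B. de Keijzer and M. Uetz.
The inefficiency of Nash and subgame perfect equilibria for network routing.
{\em Mathematics of Operations Research}, 2019.

\bibitem{DRS16} K. Dvijotham, Y. Rabani and L. Schulman.
Market dynamics of best-response with lookahead. arXiv:1605.09012, 2016.

\bibitem{GMV05} M. Goemans, V. Mirrokni and A. Vetta.
Sink equilibria and convergence. {\em FOCS}, 2005.

\bibitem{GS18} C. Groenland and G. Sch\"afer.
The curse of ties in congestion games with limited lookahead.
{\em AAMAS}, 2018. arXiv:1804.07107.

\bibitem{LM97} R. Lagunoff and A. Matsui.
Asynchronous choice in repeated coordination games. {\em Econometrica}, 65, 1997.

\bibitem{MTV12} V. Mirrokni, N. Thain and A. Vetta.
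On the implications of lookahead search in game playing. arXiv:1202.4134, 2012.

\bibitem{PST12} R. Paes Leme, V. Syrgkanis and \'E. Tardos.
The curse of simultaneity. {\em ITCS}, 2012.

\bibitem{Ros73} R. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
{\em International Journal of Game Theory}, 2, 1973.

\bibitem{Sha50} C. Shannon.
Programming a computer for playing chess. {\em Philosophical Magazine}, 41, 1950.

\end{thebibliography}

\end{document}
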